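# The Optimal Trade-Off Between Communication and Mean-Square Deviation in Diffusion LMS

Claude

*Autonomous unpublished manuscript*

**Abstract**: In the diffusion least mean-square (DLMS) algorithm, every node combines the intermediate estimates of all its neighbors. We determine how much accuracy must be lost when a node may receive only $M$ of them per iteration. Suppose that the combination weights are doubly stochastic and that each node draws $M$ neighbors in proportion to its weights. We show that the network mean-square deviation of the intermediate estimates then grows by a factor of at most $(M/(M-1))^{1+\sqrt\kappa}$, where $\kappa$ is the eigenvalue spread of the noise injected by adaptation. This holds on every network, including directed and time-varying ones, and for all step-sizes at which the nodes are individually mean-square stable. Conversely, on some networks every data-independent $M$-neighbor schedule, even a centrally designed one, loses a factor arbitrarily close to $1+(1+\sqrt\kappa)/M$. Hence, $(1+\sqrt\kappa)/\varepsilon+O(\sqrt\kappa)$ messages per node and iteration are necessary and sufficient to guarantee a loss of at most $1+\varepsilon$, whatever the network size. For $\kappa=1$, this number is determined to within two messages.

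## 1. Introduction

Diffusion strategies let a network estimate a common parameter vector from streaming data. Each node updates its estimate with its own data and then averages the result with those of its neighbors [1]. The averaging suppresses noise, but it costs one message per link at every iteration.

Arablouei, Werner, Doğançay, and Huang [2] analyzed a reduced-communication DLMS (RC-DLMS) algorithm in which each node consults at most $M$ random neighbors. For $K$ nodes and $L$ parameters, they expressed the steady-state mean-square deviation (MSD) through the inverse of an $L^2K^2\times L^2K^2$ matrix, and they observed a favorable trade-off in simulations. This leaves the basic design question open. How many neighbors must a node consult to retain the performance of full communication, and how should it choose and weight them?

Several lines of work bear on this question. Probabilistic links [3], single-link strategies [4], and compressed exchanges [5] all lower the cost of the DLMS algorithm. In [6], a fixed random network is compared with its mean network as the step-sizes vanish. For noiseless averaging, the sampling of one or several neighbors is studied in [7] and [8]. Frasca and Hendrickx [9] bound the resulting error in the consensus value independently of the topology, by charging it to the decrease in disagreement. Their work is the closest precursor of our analysis. Additive noise is treated in [10] for symmetric, identically distributed random matrices. In decentralized learning, [11] gives convergence rates for peer sampling on the complete graph, while [12] and [13] give rates in terms of the mixing properties or spectrum of the combination matrices. These rates are upper bounds over classes of costs, so they do not compare the errors of two algorithms on the same problem. Spectral sparsification [14] approximates a fixed undirected Laplacian with $O(K/\varepsilon^2)$ centrally chosen edges. We know of no earlier comparison with full communication that is uniform over networks and step-sizes, nor of a matching converse.

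In this paper, we obtain both. Let $\eta$ and $\eta^0$ be the network MSDs with reduced and full communication. For doubly stochastic weights and $M\ge2$, we prove that

$$1+\frac{1+\sqrt\kappa}{M}\ \le\ \sup_{\text{networks}}\ \inf_{M\text{-neighbor schedules}}\ \frac{\eta}{\eta^0}\ \le\ \min\left\{\Big(\frac{M}{M-1}\Big)^{1+\sqrt\kappa},\ 1+\frac{10\sqrt\kappa}{M}\right\}. \tag{1}$$

The two sides agree to first order in $1/M$, including the constant. The upper bound is achieved by a sampling rule that needs no coordination, and its proof uses no small-step-size approximation. We also treat weights that are not doubly stochastic, singular regressor covariances, and a drifting parameter. In contrast to (1), the loss of the RC-DLMS algorithm can be of order $K/M$.

## 2. Algorithm description

### 2.1. Diffusion least mean-square algorithm

At time $n\ge1$, node $k\in\{1,\dots,K\}$ observes a regressor $\mathbf x_{k,n}\in\mathbb R^L$ and the scalar $y_{k,n}=\mathbf x_{k,n}^T\mathbf h+v_{k,n}$, where $\mathbf h$ is unknown and $v_{k,n}$ is noise. It can receive messages from a set $\mathcal N_{k,n}$ of other nodes. The DLMS algorithm alternates an adaptation phase and a consultation phase:

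$$\mathbf z_{k,n}=\mathbf w_{k,n-1}+\mu_k\mathbf x_{k,n}\big(y_{k,n}-\mathbf x_{k,n}^T\mathbf w_{k,n-1}\big), \tag{2}$$

$$\mathbf w_{k,n}=\sum_{l}c_{k,l,n}\mathbf z_{l,n}. \tag{3}$$

The matrices $\mathbf C_n=[c_{k,l,n}]$ are deterministic and nonnegative with unit row sums, and $c_{k,l,n}=0$ for $l\notin\mathcal N_{k,n}\cup\{k\}$. We assume neither symmetry nor connectivity.

### 2.2. Reduced-communication algorithms

An *$M$-neighbor schedule* keeps (2) and replaces $\mathbf C_n$ in (3) by a real matrix $\mathbf B_n$ with unit row sums. Row $k$ of $\mathbf B_n$ has at most $M$ nonzero off-diagonal entries, all in $\mathcal N_{k,n}$. The sequence $\{\mathbf B_n\}$ is independent of the data but otherwise arbitrary. In particular, it may be coordinated across nodes and time and may have negative entries.

We consider two rules in which the nodes choose independently of each other and of the past. We drop the index $n$ for the rest of this section and write $\mathbf c_k$ for row $k$ of $\mathbf C$.

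In the *sampled DLMS* (S-DLMS) algorithm, node $k$ draws $m_k$ neighbors $l_1,\dots,l_{m_k}$ with replacement, choosing $l\neq k$ with probability $c_{k,l}/(1-c_{k,k})$. It then sets

$$\mathbf w_k=c_{k,k}\mathbf z_k+\frac{1-c_{k,k}}{m_k}\sum_{i=1}^{m_k}\mathbf z_{l_i}. \tag{4}$$

If $c_{k,k}=1$, it draws none. This is a weighted form of the averaging rules in [7], [8].

In the RC-DLMS algorithm [2], node $k$ selects $m_k$ of its $d_k$ neighbors uniformly without replacement. The selected neighbors keep their weights, and the weights of the others go to node $k$ itself. Let $p_k=m_k/d_k$.

For a probability vector $\mathbf c$, define $\boldsymbol\Lambda(\mathbf c)=\operatorname{diag}\{\mathbf c\}-\mathbf c\mathbf c^T$. Then $\mathbf t^T\boldsymbol\Lambda(\mathbf c)\mathbf t$ is the variance of $t_l$ when $l$ has distribution $\mathbf c$. Using $\preceq$ for the semidefinite order, we make two remarks.

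*R1*: In the S-DLMS algorithm, row $k$ of $\mathbf B$ has mean $\mathbf c_k$ and covariance $\preceq\frac{1-c_{k,k}}{m_k}\boldsymbol\Lambda(\mathbf c_k)$.

Indeed, let $s^2$ be the variance of $t_{l_1}$. The product of the row with $\mathbf t$ has variance $(1-c_{k,k})^2s^2/m_k$, while the law of total variance gives $\mathbf t^T\boldsymbol\Lambda(\mathbf c_k)\mathbf t\ge(1-c_{k,k})s^2$.

*R2*: In the RC-DLMS algorithm, row $k$ has mean $\bar{\mathbf b}_k=(1-p_k)\mathbf e_k+p_k\mathbf c_k$ and covariance $\preceq\hat c_k\boldsymbol\Lambda(\bar{\mathbf b}_k)$. Here, $\mathbf e_k$ is the $k$th unit vector and $\hat c_k=\max_{l\ne k}c_{k,l}$.

The row is deterministic unless $0<m_k<d_k$. In that case, put $\psi=(m_k-1)/(d_k-1)\le p_k$ and $s_j=\sum_lc_{k,l}(t_l-t_k)^j$, so that $s_1^2\le s_2$. Two given neighbors are both selected with probability $p_k\psi$. The variance in question is therefore

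$$p_k(1-\psi)\sum_lc_{k,l}^2(t_l-t_k)^2-p_k(p_k-\psi)s_1^2\le\hat c_kp_k\big[(1-\psi)s_2-(p_k-\psi)s_1^2\big]\le\hat c_k\big(p_ks_2-p_k^2s_1^2\big).$$

The last expression equals $\hat c_k\mathbf t^T\boldsymbol\Lambda(\bar{\mathbf b}_k)\mathbf t$.

## 3. Performance analysis

### 3.1. Assumptions

*A1*: The regressors and noise samples are mutually independent over all nodes and times. The regressors have finite fourth moments and $E[\mathbf x_{k,n}\mathbf x_{k,n}^T]=\mathbf R_{k,n}$. The noise has zero mean and variance $\zeta_{k,n}^2$. The initial estimates are deterministic.

Define

$$\mathbf A_{k,n}=\mathbf I_L-\mu_k\mathbf x_{k,n}\mathbf x_{k,n}^T,\qquad\mathbf H_{k,n}=\mu_k^2\zeta_{k,n}^2\mathbf R_{k,n}.$$

*A2*: There is $\rho\le1$ such that every map $\mathbf U\mapsto E[\mathbf A_{k,n}\mathbf U\mathbf A_{k,n}]$, acting on symmetric matrices, has spectral radius at most $\rho$.

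For stationary data, $\rho<1$ is the exact mean-square stability condition of the non-cooperative filters.

*A3*: There is a vector $\boldsymbol\pi$ with $\min_k\pi_k=1$ and $\boldsymbol\pi^T\mathbf C_n=\boldsymbol\pi^T$ for all $n$. The rows of the matrices $\mathbf B_n$ are independent over $k$ and $n$, and independent of the data. For some $\theta\ge0$, row $k$ of $\mathbf B_n$ has mean $\mathbf c_{k,n}$ and covariance $\preceq\frac{\theta}{\pi_k+\theta}\boldsymbol\Lambda(\mathbf c_{k,n})$.

The covariance condition is a row-wise analogue of the accuracy condition in [9]. By *R1*, the S-DLMS algorithm satisfies it whenever $m_k\ge(1-c_{k,k,n})(1+\pi_k/\theta)$. For doubly stochastic weights, $\boldsymbol\pi=\mathbf 1$, so

$$m_k=M\ge2\quad\text{permits}\quad\theta=\frac1{M-1}. \tag{5}$$

If, in addition, all self-weights are at least $1/2$, a single neighbor permits $\theta=1$. By *R2*, the analysis also covers the RC-DLMS algorithm, with its mean matrix in the role of $\mathbf C_n$.

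*A4*: There are $\alpha>0$ and $\kappa\ge1$ such that $\alpha\mathbf I_L\preceq\pi_k\mathbf H_{k,n}\preceq\kappa\alpha\mathbf I_L$ for all $k$ and $n$.

Identical nodes with stationary white regressors, stationary noise, and doubly stochastic weights have $\kappa=1$.

### 3.2. Network update equation

Stack the errors $\mathbf z_{k,n}-\mathbf h$ and $\mathbf w_{k,n}-\mathbf h$ into $\check{\mathbf z}_n$ and $\check{\mathbf w}_n$, and the vectors $\mu_k\mathbf x_{k,n}v_{k,n}$ into $\mathbf g_n$. Let $\mathbf A_n$ and $\mathbf H_n$ be block diagonal with blocks $\mathbf A_{k,n}$ and $\mathbf H_{k,n}$. With $\acute{\mathbf B}_n=\mathbf B_n\otimes\mathbf I_L$ and $\acute{\mathbf C}_n=\mathbf C_n\otimes\mathbf I_L$, we have

$$\check{\mathbf z}_n=\mathbf A_n\check{\mathbf w}_{n-1}+\mathbf g_n,\qquad\check{\mathbf w}_n=\acute{\mathbf B}_n\check{\mathbf z}_n,\qquad E[\mathbf g_n\mathbf g_n^T]=\mathbf H_n. \tag{6}$$

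We define the steady-state network MSD by

$$\eta=\limsup_{N\to\infty}\frac1{KN}\sum_{n=1}^NE\big[\|\check{\mathbf z}_n\|^2\big].$$

This is the MSD of the intermediate estimates, which are the iterates of the combine-then-adapt form of the algorithm. We denote the corresponding quantity for $\check{\mathbf w}_n$ by $\eta_w$ and treat it in *R3* below. A superscript $0$ refers to full communication, that is, $\mathbf B_n=\mathbf C_n$.

### 3.3. Mean stability

By *A1* and *A3*,

$$E[\check{\mathbf w}_n]=\acute{\mathbf C}_nE[\mathbf A_n]E[\check{\mathbf w}_{n-1}],$$

so the mean trajectory is exactly that of the DLMS algorithm. The map in *A2* is self-adjoint for the Frobenius inner product and thus has norm at most $\rho$. For a unit vector $\mathbf u$, testing it on $\mathbf u\mathbf u^T$ gives

$$(\mathbf u^TE[\mathbf A_{k,n}]\mathbf u)^2\le E[(\mathbf u^T\mathbf A_{k,n}\mathbf u)^2]\le\rho.$$

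Hence,

$$\|E[\mathbf A_{k,n}]\|\le\sqrt\rho. \tag{7}$$

The largest mean error over the nodes therefore decays geometrically when $\rho<1$.

### 3.4. Variance relation

For a symmetric $LK\times LK$ matrix $\mathbf U$ with $L\times L$ blocks $\mathbf U_{k,l}$, let $\mathbf U^\circ$ be its block-diagonal part. Define the linear maps

$$\mathcal F_n\mathbf U=E[\mathbf A_n\mathbf U\mathbf A_n],\qquad\mathcal C_n\mathbf U=\operatorname{blockdiag}_k\Big\{\sum_lc_{k,l,n}\mathbf U_{l,l}\Big\},$$

$$\mathcal V_n\mathbf U=\mathcal C_n\mathbf U-(\acute{\mathbf C}_n\mathbf U\acute{\mathbf C}_n^T)^\circ,\qquad\mathcal D_n^\theta\mathbf U=\acute{\mathbf C}_n\mathbf U\acute{\mathbf C}_n^T+\boldsymbol\Omega\,\mathcal V_n\mathbf U,$$

where $\boldsymbol\Omega=\operatorname{blockdiag}_k\{\frac{\theta}{\pi_k+\theta}\mathbf I_L\}$. Note that

$$(\mathcal D_n^\theta\mathbf U)^\circ=\mathcal C_n\mathbf U^\circ-(\mathbf I-\boldsymbol\Omega)\mathcal V_n\mathbf U. \tag{8}$$

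If $\mathbf U\succeq0$ and $\boldsymbol\Gamma\succeq0$ is $K\times K$, then $\sum_{i,j}\Gamma_{i,j}\mathbf U_{i,j}\succeq0$, as one sees by splitting $\boldsymbol\Gamma$ into rank-one terms. The choice $\boldsymbol\Gamma=\boldsymbol\Lambda(\mathbf c_{k,n})$ gives the $k$th block of $\mathcal V_n\mathbf U$. Thus, all four maps preserve nonnegative-definiteness.

Since the rows of $\mathbf B_n$ are independent, $E[\acute{\mathbf B}_n\mathbf U\acute{\mathbf B}_n^T]-\mathcal D_n^0\mathbf U$ is block diagonal. Its $k$th block is the above sum with $\boldsymbol\Gamma$ equal to the covariance of row $k$. By *A3*,

$$\mathcal D_n^0\mathbf U\preceq E[\acute{\mathbf B}_n\mathbf U\acute{\mathbf B}_n^T]\preceq\mathcal D_n^\theta\mathbf U\qquad\text{for }\mathbf U\succeq0. \tag{9}$$

Let $\mathbf Z_n=E[\check{\mathbf z}_n\check{\mathbf z}_n^T]$ and $\mathbf W_n=E[\check{\mathbf w}_n\check{\mathbf w}_n^T]$. From (6),

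$$\mathbf Z_n=\mathcal F_n\mathbf W_{n-1}+\mathbf H_n,\qquad\mathbf W_n=E[\acute{\mathbf B}_n\mathbf Z_n\acute{\mathbf B}_n^T].$$

For every $\theta\geq0$, define the comparison recursion

$$\mathbf Z_n^\theta=\mathcal F_n\mathcal D_{n-1}^\theta\mathbf Z_{n-1}^\theta+\mathbf H_n,\qquad\mathbf Z_1^\theta=\mathbf Z_1. \tag{10}$$

At $\theta=0$, this is the exact recursion of the DLMS algorithm. Induction with (9) gives

$$\mathbf Z_n^0\preceq\mathbf Z_n\preceq\mathbf Z_n^\theta,\qquad\mathbf W_n^0\preceq\mathbf W_n\preceq\mathcal D_n^\theta\mathbf Z_n^\theta. \tag{11}$$

### 3.5. Mean-square stability

Define

$$(\mathbf U,\mathbf V)=\sum_k\pi_k\operatorname{tr}\{\mathbf U_{k,k}\mathbf V_{k,k}\},\qquad\langle\mathbf U,\mathbf V\rangle_\theta=\sum_{k,l}\pi_k\pi_l\operatorname{tr}\{\mathbf U_{k,l}^T\mathbf V_{k,l}\}+\theta(\mathbf U,\mathbf V).$$

The first is an inner product on symmetric block-diagonal matrices, and the second on all symmetric matrices. Both are nonnegative when $\mathbf U,\mathbf V\succeq0$. For $\boldsymbol\pi=\mathbf 1$, the weights in the second are the entries of $\mathbf 1\mathbf 1^T+\theta\mathbf I$, the matrix of the Lyapunov function in [9].

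**Lemma 1.** *The map $\mathcal F_n$ commutes with taking the block-diagonal part. It is self-adjoint with norm at most $\rho$ for both inner products. The maps $\mathcal C_n$ and $\mathcal D_n^\theta$ have norm at most one for $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle_\theta$, respectively. Their adjoints are the maps of the same form built from the stochastic matrix with entries $c^*_{l,k,n}=\pi_kc_{k,l,n}/\pi_l$.*

*Proof.* The map $\mathcal F_n$ acts on each block separately and is self-adjoint on it for the Frobenius inner product. Its norm is at most $\rho$ on diagonal blocks by *A2*. It sends an off-diagonal block to $E[\mathbf A_{k,n}]\mathbf U_{k,l}E[\mathbf A_{l,n}]$, so (7) gives the same bound there.

The $k$th diagonal block has weight $\pi_k(\pi_k+\theta)$ in $\langle\cdot,\cdot\rangle_\theta$. Dropping $n$, we thus have $\langle\mathbf V,\boldsymbol\Omega\mathcal V\mathbf U\rangle_\theta=\theta(\mathbf V,\mathcal V\mathbf U)$, and

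$$\begin{aligned}\langle\mathbf V,\mathcal D^\theta\mathbf U\rangle_\theta&=\langle\mathbf V,\mathcal D^0\mathbf U\rangle_0+\theta(\mathbf V,\mathcal C\mathbf U)\\&=\sum_{k,l,i,j}\pi_kc_{k,i}\,\pi_lc_{l,j}\operatorname{tr}\{\mathbf V_{k,l}^T\mathbf U_{i,j}\}+\theta\sum_{k,i}\pi_kc_{k,i}\operatorname{tr}\{\mathbf V_{k,k}\mathbf U_{i,i}\}.\end{aligned} \tag{12}$$

Substituting $\pi_kc_{k,i}=\pi_ic^*_{i,k}$ identifies the adjoints. Next, bound each trace by half the sum of the squared Frobenius norms of its two factors. Both marginals of $\pi_kc_{k,i}$ equal $\boldsymbol\pi$, so (12) is at most $\frac12\langle\mathbf U,\mathbf U\rangle_\theta+\frac12\langle\mathbf V,\mathbf V\rangle_\theta$. This bounds the norm of $\mathcal D^\theta$. The same argument on the last sum alone bounds the norm of $\mathcal C$. ∎

The matrix $\mathbf Z_n$ is the sum of a part due to the initial error and a part due to the noise. By Lemma 1 and (11) with $\mathbf H_n=\mathbf 0$, the first part is $O(\rho^n)$. Therefore, if $\rho<1$, the algorithm is mean-square stable and its steady-state MSD does not depend on the initial estimates. From now on, we take $\check{\mathbf w}_0=\mathbf 0$.

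### 3.6. Steady-state mean-square deviation

**Theorem 1.** *Under A1–A4, for every $N\ge1$,*

$$\sum_{n=1}^N\operatorname{tr}\{\mathbf Z_n^0\}\le\sum_{n=1}^N\operatorname{tr}\{\mathbf Z_n\}\le(1+\theta)^{1+\sqrt\kappa}\sum_{n=1}^N\operatorname{tr}\{\mathbf Z_n^0\}.$$

*In particular, if $\rho<1$, then $\eta^0\le\eta\le(1+\theta)^{1+\sqrt\kappa}\eta^0$.*

Sampling adds noise wherever neighbors disagree. An energy argument limits the total amount of this noise, but in a directed or time-varying network it could enter just where errors persist longest. We control this effect with the following lemma, which is in the spirit of the Beurling–Deny criterion for positivity [15].

**Lemma 2.** *Let $\mathcal A$ be a linear map of norm at most one on a finite-dimensional real inner-product space, and let $\mathcal L=\mathcal I-\mathcal A$. Suppose that $V-U=P-Q$ and $\langle P,Q\rangle=0$.*

*(a) If $\langle\mathcal AP,Q\rangle\ge0$, then $-\langle V,\mathcal LU\rangle\le\langle\mathcal LU,Q\rangle+\langle\mathcal L^*V,P\rangle$.*

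*(b) If $\langle\mathcal AQ,P\rangle\ge0$, then $\langle\mathcal LU,P\rangle+\langle\mathcal L^*V,Q\rangle\le\langle V,\mathcal LU\rangle$.*

*Proof.* We have $\langle\mathcal LX,X\rangle\ge0$ for all $X$. Since $U+P=V+Q$, it follows that $\langle\mathcal L(U+P),V+Q\rangle\ge0$. Expanding and using $\langle\mathcal LP,Q\rangle=-\langle\mathcal AP,Q\rangle\le0$ gives (a). Since $U-Q=V-P$, also $\langle\mathcal L(U-Q),V-P\rangle\ge0$. Expanding and using $\langle\mathcal LQ,P\rangle\le0$ gives (b). ∎

*Proof of Theorem 1.* Let $J(\theta)=\sum_{n\le N}\operatorname{tr}\{\mathbf Z_n^\theta\}$, which is a smooth function of $\theta\ge0$. By (11), it suffices to prove

$$J'(\theta)\le\frac{1+\sqrt\kappa}{1+\theta}J(\theta)\qquad\text{for all }\theta\ge0. \tag{13}$$

*Step 1: The derivative.* We work with sequences $\mathbf U=(\mathbf U_1,\dots,\mathbf U_N)$ of symmetric matrices. Traces and inner products are summed over time, and $\succeq$ is read termwise. Define

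$$(\mathcal T_\theta\mathbf U)_n=\mathcal F_n\mathcal D_{n-1}^\theta\mathbf U_{n-1},\qquad(\mathcal G\mathbf U)_n=\mathcal F_n\mathcal C_{n-1}\mathbf U_{n-1},$$

with both equal to zero for $n=1$. We regard $\mathcal T_\theta$ as acting on all sequences with $\langle\cdot,\cdot\rangle_\theta$, and $\mathcal G$ as acting on block-diagonal sequences with $(\cdot,\cdot)$.

Both maps are nilpotent. By Lemma 1, they have norm at most one, and they and their adjoints preserve nonnegative-definiteness. Applying (8) to the weights $c$ and $c^*$ gives

$$(\mathcal T_\theta\mathbf U)^\circ\preceq\mathcal G\mathbf U^\circ,\qquad(\mathcal T_\theta^*\mathbf U)^\circ\preceq\mathcal G^*\mathbf U^\circ\qquad\text{for }\mathbf U\succeq0. \tag{14}$$

Fix $\theta$ and write $\mathbf X=(\mathbf Z_1^\theta,\dots,\mathbf Z_N^\theta)$. Let each $\mathbf Y_n$ be block diagonal with blocks $\mathbf I_L/(\pi_k(\pi_k+\theta))$, so that $\langle\mathbf Y,\mathbf U\rangle_\theta=\operatorname{tr}\{\mathbf U\}$. Put $\mathbf S=\sum_{j\ge0}(\mathcal T_\theta^*)^j\mathbf Y\succeq0$. Then

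$$(\mathcal I-\mathcal T_\theta)\mathbf X=\mathbf H,\qquad(\mathcal I-\mathcal T_\theta^*)\mathbf S=\mathbf Y,\qquad J=\langle\mathbf S,\mathbf H\rangle_\theta. \tag{15}$$

With $\mathcal L=\mathcal I-\mathcal G$, (14) and (15) imply

$$\mathcal L\mathbf X^\circ\preceq\mathbf H,\qquad\mathcal L^*\mathbf S^\circ\preceq\mathbf Y. \tag{16}$$

Let $\boldsymbol\Delta_n=\mathcal F_n\mathcal V_{n-1}\mathbf X_{n-1}$ and $\boldsymbol\Delta_1=\mathbf 0$. By (8),

$$(\mathbf I-\boldsymbol\Omega)\boldsymbol\Delta=\mathbf H-\mathcal L\mathbf X^\circ. \tag{17}$$

Differentiating the first equation of (15) gives $(\mathcal I-\mathcal T_\theta)\mathbf X'=\boldsymbol\Omega'\boldsymbol\Delta$. Hence, $J'=\operatorname{tr}\{\mathbf X'\}=\langle\mathbf S,\boldsymbol\Omega'\boldsymbol\Delta\rangle_\theta$. Since

$$\pi_k(\pi_k+\theta)\frac{d}{d\theta}\frac{\theta}{\pi_k+\theta}=\pi_k\Big(1-\frac{\theta}{\pi_k+\theta}\Big),$$

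we obtain

$$J'=\big(\mathbf S,(\mathbf I-\boldsymbol\Omega)\boldsymbol\Delta\big)=(\mathbf S,\mathbf H)-(\mathbf S^\circ,\mathcal L\mathbf X^\circ). \tag{18}$$

*Step 2: The diagonal blocks.* Set $\lambda=1/((1+\theta)\alpha\sqrt\kappa)$. Split each block of $\mathbf S^\circ-\lambda\mathbf X^\circ$ into its positive and negative spectral parts:

$$\mathbf S^\circ-\lambda\mathbf X^\circ=\mathbf P_d-\mathbf Q_d,\qquad\mathbf P_d,\mathbf Q_d\succeq0,\qquad(\mathbf P_d,\mathbf Q_d)=0.$$

As $(\mathcal G\mathbf P_d,\mathbf Q_d)\ge0$, Lemma 2(a) applies with $\mathcal A=\mathcal G$, $U=\lambda\mathbf X^\circ$, and $V=\mathbf S^\circ$. Together with (16) and (18), it gives

$$J'\le(\mathbf S,\mathbf H)+(\mathbf H,\mathbf Q_d)+\lambda^{-1}(\mathbf Y,\mathbf P_d).$$

Because $\pi_k\ge1$, we have $(\mathbf S,\mathbf H)\le J/(1+\theta)$ and $(\mathbf Y,\mathbf P_d)\le\operatorname{tr}\{\mathbf P_d\}/(1+\theta)$. By *A4*, $(\mathbf H,\mathbf Q_d)\le\kappa\alpha\operatorname{tr}\{\mathbf Q_d\}$. Therefore,

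$$J'\le\frac{J}{1+\theta}+\alpha\sqrt\kappa\big(\operatorname{tr}\{\mathbf P_d\}+\sqrt\kappa\operatorname{tr}\{\mathbf Q_d\}\big). \tag{19}$$

*Step 3: The full matrices.* Let $\mathbf P$ be the projection of $\mathbf S-\lambda\mathbf X$ onto the closed convex cone of nonnegative-definite sequences, with respect to $\langle\cdot,\cdot\rangle_\theta$. Put $\mathbf Q=\mathbf P-(\mathbf S-\lambda\mathbf X)$. The optimality conditions of the projection are

$$\langle\mathbf P,\mathbf Q\rangle_\theta=0,\qquad\langle\mathbf Q,\mathbf U\rangle_\theta\ge0\quad\text{for all }\mathbf U\succeq0. \tag{20}$$

In particular, $\langle\mathcal T_\theta\mathbf Q,\mathbf P\rangle_\theta=\langle\mathbf Q,\mathcal T_\theta^*\mathbf P\rangle_\theta\ge0$. Lemma 2(b) thus applies with $\mathcal A=\mathcal T_\theta$, $U=\lambda\mathbf X$, and $V=\mathbf S$. In view of (15), it gives

$$\langle\mathbf H,\mathbf P\rangle_\theta+\lambda^{-1}\operatorname{tr}\{\mathbf Q\}\le J.$$

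By *A4*, $\langle\mathbf H,\mathbf P\rangle_\theta\ge(1+\theta)\alpha\operatorname{tr}\{\mathbf P\}$. Hence,

$$\alpha\big(\operatorname{tr}\{\mathbf P\}+\sqrt\kappa\operatorname{tr}\{\mathbf Q\}\big)\le\frac{J}{1+\theta}. \tag{21}$$

Taking block-diagonal $\mathbf U$ in (20) shows that $\mathbf Q^\circ\succeq0$. Thus, $\mathbf P^\circ-\mathbf Q^\circ=\mathbf P_d-\mathbf Q_d$ with $\mathbf P^\circ,\mathbf Q^\circ\succeq0$. Multiplying by the orthogonal projector onto the range of $\mathbf P_d$ and taking traces gives $\operatorname{tr}\{\mathbf P_d\}\le\operatorname{tr}\{\mathbf P\}$. Likewise, $\operatorname{tr}\{\mathbf Q_d\}\le\operatorname{tr}\{\mathbf Q\}$. Now (19) and (21) yield (13). ∎

*R3* (combined estimates): Suppose that $\rho<1$ and $E[\mathbf A_{k,n}^2]\succeq f\mathbf I_L$ with $f>0$. If $\mu_k\lambda_{\max}\{\mathbf R_{k,n}\}\le a<1$, one may take $f=(1-a)^2$. Since $\mathbf Z_n-\mathbf Z_n^0=\mathcal F_n(\mathbf W_{n-1}-\mathbf W_{n-1}^0)$, (11) and Theorem 1 give

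$$\eta_w\le\eta_w^0+f^{-1}\big[(1+\theta)^{1+\sqrt\kappa}-1\big]\eta^0.$$

If also $E[\mathbf A_{k,n}^2]\preceq\mathbf I_L$, then $\eta^0\le\eta_w^0+\sup_{k,n}\operatorname{tr}\{\mathbf H_{k,n}\}$. The bound on $\eta_w$ is then multiplicative up to a term of second order in the step-sizes. Section 4 shows that no schedule can avoid such a term.

*R4* (tracking): Let $\mathbf h$ follow a random walk whose independent zero-mean increments have covariance $\boldsymbol\Theta$ and are independent of all other variables. Suppose that $E[\mathbf A_{k,n}\boldsymbol\Theta\mathbf A_{k,n}]\preceq\beta\mathbf H_{k,n}$. The driving term in (10) becomes $\tilde{\mathbf H}_n=\mathbf H_n+\mathcal F_n(\mathbf 1\mathbf 1^T\otimes\boldsymbol\Theta)$, with $\tilde{\mathbf H}\succeq\mathbf H$ and $\tilde{\mathbf H}^\circ\preceq(1+\beta)\mathbf H$. In the proof, the first term of (19) gains a factor $1+\beta$, and $\kappa$ is replaced by $(1+\beta)\kappa$. Theorem 1 therefore holds for the tracking error with exponent $1+\beta+\sqrt{(1+\beta)\kappa}$.

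### 3.7. Weighted errors and symmetric networks

The next result gives a bound that is linear in $\sqrt\kappa$, and it allows singular regressor covariances.

**Theorem 2.** *Assume A1–A3 with $\boldsymbol\pi=\mathbf 1$ and $\theta\le1$, and put $\omega=\theta/(1+\theta)$. Let the matrices $\boldsymbol\Sigma_n\succeq0$ satisfy $\alpha\boldsymbol\Sigma_n\preceq\mathbf H_n\preceq\kappa\alpha\boldsymbol\Sigma_n$ for some $\alpha>0$ and $\kappa\ge1$. Then, for every $N$,*

$$\sum_{n=1}^N\operatorname{tr}\{\boldsymbol\Sigma_n\mathbf Z_n\}\le\big(1+10\,\omega\sqrt\kappa\big)\sum_{n=1}^N\operatorname{tr}\{\boldsymbol\Sigma_n\mathbf Z_n^0\}.$$

With (5), $\omega=1/M$. The choice $\boldsymbol\Sigma_n=\mathbf I$ gives the MSD. The choice $\boldsymbol\Sigma_n=\operatorname{blockdiag}_k\{\mathbf R_{k,n}\}$ gives the excess mean-square error. In that case, $\kappa$ is only the spread of the scalars $\mu_k^2\zeta_{k,n}^2$, and the regressor covariances do not enter the factor.

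*Proof.* Define $[\mathbf U,\mathbf V]=\langle(\mathcal I-\mathcal T_0)^{-1}\mathbf U,\mathbf V\rangle_0$. Since $\mathcal T_0$ has norm at most one, $[\mathbf U,\mathbf U]\ge0$ for all $\mathbf U$. Moreover, $[\mathbf U,\mathbf V]\ge0$ for $\mathbf U,\mathbf V\succeq0$. For such pairs, the Cauchy–Schwarz inequality for the symmetrized form gives

$$[\mathbf U,\mathbf V]\le[\mathbf U,\mathbf V]+[\mathbf V,\mathbf U]\le2\sqrt{[\mathbf U,\mathbf U][\mathbf V,\mathbf V]}. \tag{22}$$

First consider (10) at $\theta=1$, in the notation of Step 1. With $\mathbf G=\boldsymbol\Delta/2\succeq0$, we have $\mathbf X=(\mathcal I-\mathcal T_0)^{-1}(\mathbf H+\mathbf G)$. By (17), $\mathbf H-\mathbf G=\mathcal L\mathbf X^\circ$, so

$$[\mathbf H+\mathbf G,\mathbf H-\mathbf G]=(\mathbf X^\circ,\mathcal L\mathbf X^\circ)\ge0.$$

As $[\mathbf H,\mathbf G]\ge0$, this gives $[\mathbf G,\mathbf G]\le[\mathbf H,\mathbf H]+[\mathbf G,\mathbf H]$. By (22), $\sqrt{[\mathbf G,\mathbf G]}\le(1+\sqrt2)\sqrt{[\mathbf H,\mathbf H]}$.

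The hypothesis implies $[\mathbf H,\mathbf H]\le\kappa\alpha[\mathbf H,\boldsymbol\Sigma]$ and $\alpha[\boldsymbol\Sigma,\boldsymbol\Sigma]\le[\mathbf H,\boldsymbol\Sigma]$. Using (22) again,

$$\langle\mathbf Z^1-\mathbf Z^0,\boldsymbol\Sigma\rangle_0=[\mathbf G,\boldsymbol\Sigma]\le2(1+\sqrt2)\sqrt\kappa\,[\mathbf H,\boldsymbol\Sigma]\le5\sqrt\kappa\,\langle\mathbf Z^0,\boldsymbol\Sigma\rangle_0.$$

Finally, $\mathcal D_n^\theta=\mathcal D_n^0+\omega\mathcal V_n$. Thus, $\langle\mathbf Z^\theta,\boldsymbol\Sigma\rangle_0$ is a polynomial in $\omega$ with nonnegative coefficients. By convexity, its increase over $[0,\omega]$ is at most $2\omega$ times its increase over $[0,1/2]$. The claim follows from (11). ∎

On fixed networks with symmetric weights, the factor can be reduced to $1+\theta$ for a suitably weighted error.

**Theorem 3.** *Assume A1–A3 with $\boldsymbol\pi=\mathbf 1$ and $\rho<1$. Suppose that the data statistics are time-invariant, $\mathbf C_n=\mathbf C=\mathbf C^T$, and $2\mu_k\lambda_{\max}\{\mathbf R_k\}<1$ for all $k$. Then $\mathcal F$ is invertible and, with $\boldsymbol\Sigma=\mathcal F^{-1}\mathbf H$,*

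$$\limsup_{n\to\infty}\operatorname{tr}\{\boldsymbol\Sigma\mathbf Z_n\}\le(1+\theta)\lim_{n\to\infty}\operatorname{tr}\{\boldsymbol\Sigma\mathbf Z_n^0\}.$$

*If the nodes are identical, with $L=1$ or white Gaussian regressors, then $\eta\le(1+\theta)\eta^0$.*

Here, $\operatorname{tr}\{\boldsymbol\Sigma\mathbf Z_n\}=\operatorname{tr}\{\mathbf H\mathbf W_{n-1}\}+\operatorname{tr}\{\boldsymbol\Sigma\mathbf H\}$. The first term is the sum of the nodes' excess mean-square errors weighted by $\mu_k^2\zeta_k^2$, and the second is a constant.

*Proof.* The map $\mathcal F$ is positive definite on off-diagonal blocks because $E[\mathbf A_k]\succ0$. On a diagonal block $\mathbf U\neq\mathbf 0$, its quadratic form is

$$\operatorname{tr}\{\mathbf U^2\}-2\mu_k\operatorname{tr}\{\mathbf R_k\mathbf U^2\}+\mu_k^2E[(\mathbf x_k^T\mathbf U\mathbf x_k)^2]>0.$$

All eigenvalues of $\mathcal F^{-1}$ are therefore at least $1/\rho>1$. By Lemma 1 and the symmetry of $\mathbf C$, the map $\mathcal F^{-1}-\mathcal D^\theta$ is self-adjoint and positive definite for $\langle\cdot,\cdot\rangle_\theta$. By (12), its quadratic form satisfies

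$$q_\theta(\mathbf U)=q_0(\mathbf U)+\theta\big(\mathbf U^\circ,(\mathcal F^{-1}-\mathcal C)\mathbf U^\circ\big)\ge q_0(\mathbf U).$$

The recursion (10) converges to the solution of $(\mathcal F^{-1}-\mathcal D^\theta)\mathbf Z_\infty^\theta=\boldsymbol\Sigma$. As $\boldsymbol\Sigma$ is block diagonal, $\langle\boldsymbol\Sigma,\mathbf U\rangle_\theta=(1+\theta)\operatorname{tr}\{\boldsymbol\Sigma\mathbf U\}$. Hence,

$$(1+\theta)\operatorname{tr}\{\boldsymbol\Sigma\mathbf Z_\infty^\theta\}=\max_{\mathbf U}\big\{2(1+\theta)\operatorname{tr}\{\boldsymbol\Sigma\mathbf U\}-q_\theta(\mathbf U)\big\}\le(1+\theta)^2\operatorname{tr}\{\boldsymbol\Sigma\mathbf Z_\infty^0\},$$

where the inequality comes from replacing $q_\theta$ by $q_0$. The identity preceding the proof and the second part of (11) give $\operatorname{tr}\{\boldsymbol\Sigma\mathbf Z_n\}\le\operatorname{tr}\{\boldsymbol\Sigma\mathbf Z_n^\theta\}$, which proves the first claim. In the special cases, $\mathbf H$ and $\mathcal F\mathbf I$ are multiples of the identity, and so is $\boldsymbol\Sigma$. ∎

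### 3.8. Lower bound for all schedules

**Theorem 4.** *Let $M\ge1$, $\kappa\ge1$, and $\delta>0$. There is a network with doubly stochastic weights, satisfying A1, A2 with $\rho<1$, and A4, on which every $M$-neighbor schedule has*

$$\eta\ge\Big(1+\frac{1+\sqrt\kappa}{M}-\delta\Big)\eta^0.$$

*There is also a network of identical nodes with $L=1$, of the kind in Theorem 3, on which every $M$-neighbor schedule has $\eta\ge(1+1/M-\delta)\eta^0$.*

*Proof.* Take $L=1$, regressors equal to $\pm1$, a common step-size $\mu<1/2$, and $\gamma=(1-\mu)^2$. Fix a period $\tau$. When $\tau$ divides $n$, all links are available and $\mathbf C_n=\mathbf 1\mathbf 1^T/K$. At other times there are no links, so $\mathbf B_n=\mathbf C_n=\mathbf I$. All nodes share a $\tau$-periodic noise variance $\zeta_n^2\in\{1,\kappa\}$.

The schedule is independent of the noise, so (6) gives

$$E[\check z_{k,n}^2]=\mu^2\sum_{s\le n}\gamma^{n-s}\zeta_s^2\,E\big[\|\mathbf e_k^T\mathbf B_{n-1}\cdots\mathbf B_s\|^2\big].$$

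A nonzero initial error would only add to this. Let $j=j(s,n)$ be the number of multiples of $\tau$ among $s,\dots,n-1$. The row $\mathbf e_k^T\mathbf B_{n-1}\cdots\mathbf B_s$ sums to one and has at most $(M+1)^j$ nonzero entries. By the Cauchy–Schwarz inequality, its squared norm is at least $(M+1)^{-j}$. Averaging over time gives

$$\eta\ge\frac{\mu^2}{\tau}\sum_{s=1}^\tau\zeta_s^2\sum_{n\ge s}\gamma^{n-s}(M+1)^{-j(s,n)}. \tag{23}$$

The MSD $\eta^0$ equals the right side of (23) with $(M+1)^{-j}$ replaced by $1/K$ for every $j\ge1$.

For each $s$, there are $\tau-s+1$ values of $n$ with $j=0$, and $\tau$ values for each $j\ge1$. Let $K\to\infty$ and then $\mu\to0$. Since $\sum_{j\ge1}(M+1)^{-j}=1/M$, the ratio of the right side of (23) to $\eta^0$ tends to

$$1+\frac1M\cdot\frac{\tau\sum_{s=1}^\tau\zeta_s^2}{\sum_{s=1}^\tau(\tau-s+1)\zeta_s^2}. \tag{24}$$

For $\tau=1$, this equals $1+1/M$, which proves the second claim. For the first, let $\zeta_s^2=\kappa$ on the last $\lfloor b\tau\rfloor$ instants of the period and $\zeta_s^2=1$ elsewhere. As $\tau\to\infty$, the last fraction in (24) tends to

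$$\frac{2\big(1+(\kappa-1)b\big)}{1+(\kappa-1)b^2},$$

which equals $1+\sqrt\kappa$ at $b=1/(1+\sqrt\kappa)$. ∎

Theorems 1, 2, and 4, together with (5), prove (1). The supremum there is over networks with doubly stochastic weights that satisfy *A1*, *A2* with $\rho<1$, and *A4*. We deduce the following corollary.

*C1*: Let $M^\star$ be the least positive integer such that every network in this class has an $M^\star$-neighbor schedule with $\eta\le(1+\varepsilon)\eta^0$. Then

$$\frac{1+\sqrt\kappa}{\varepsilon}\le M^\star\le\Big\lceil(1+\sqrt\kappa)\Big(\frac1\varepsilon+\frac12\Big)\Big\rceil+1.$$

For $\kappa=1$, this reads $\lceil2/\varepsilon\rceil\le M^\star\le\lceil2/\varepsilon\rceil+2$.

The lower bound follows from Theorem 4. The upper bound follows from Theorem 1, using $\ln\frac{M}{M-1}\le\frac1{M-1}$ and $\ln(1+\varepsilon)\ge\frac{2\varepsilon}{2+\varepsilon}$. For the fixed symmetric networks of identical nodes in Theorem 3, the worst-case loss lies between $1+1/M$ and $1+1/(M-1)$. The required number of messages is then $\lceil1/\varepsilon\rceil$ or $\lceil1/\varepsilon\rceil+1$.

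## 4. Example

We compare the two selection rules on a network that can be solved in closed form. Take the complete graph in the proof of Theorem 4, with $\tau=1$ and unit noise variance. For a fixed symmetric combination matrix with eigenvalues $\lambda_i$, summing (10) at $\theta=0$ gives the MSD

$$\frac{\mu^2}{K}\sum_{i=1}^K\frac1{1-\gamma\lambda_i^2}.$$

Choose $\mu$ so that $1-\gamma=1/K$. The DLMS algorithm then has $\eta^0<2\mu^2$.

The mean matrix of the RC-DLMS algorithm has the eigenvalue $1-p$ with multiplicity $K-1$, where $p=M/(K-1)$. Since $1-\gamma(1-p)^2\le(2M+1)/(K-1)$, the lower bound in (11) gives

$$\frac{\eta_{\text{RC-DLMS}}}{\eta^0}\ge\frac{(K-1)^2}{2K(2M+1)}.$$

For $K=1000$ and $M=4$, this loss exceeds 17 dB. With the same message budget, the S-DLMS algorithm loses at most a factor $4/3$, or 1.25 dB, by Theorem 3.

By *R2* and Theorem 3, the MSD of the RC-DLMS algorithm is within a factor $K/(K-1)$ of that of its own mean network. Almost all of its loss therefore comes from assigning the weights of unconsulted neighbors to the node itself, which slows the averaging.

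The same network shows why the additive term in *R3* is needed. For fixed $\mu$, we have $\eta_w^0=\mu^2/(K(1-\gamma))\to0$ as $K\to\infty$. In every $M$-neighbor schedule, the most recent noise alone gives $\eta_w\ge\mu^2/(M+1)$.

## 5. Conclusion

For doubly stochastic weights, we determined the worst-case cost of limiting the DLMS algorithm to $M$ messages per node and iteration, exactly to first order in $1/M$. This cost does not depend on the network size, the degrees, or the mixing time, and independent neighbor sampling attains it. The guarantees concern network-averaged errors and step-sizes at which each node is stable on its own. The converse concerns data-independent schedules with the same adaptation phase. The second-order term in (1) remains open, as does the optimal trade-off for weights that are not doubly stochastic.
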